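# Allocation of Network Error Correction Flow Within a Factor of Five Against One Byzantine Edge

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper concerns the flows that allow zero-error communication from one source to one sink over a noiseless directed network with an omniscient Byzantine adversary. We show that every outer bound that examines one cut at a time can underestimate the minimum cost by an unbounded factor, even when only one edge is attacked. We then derive an outer bound that holds for every adversary and implies the cut-set bounds of Xiao *et al.* and Kim *et al.* The main result applies when the adversary controls one edge from an arbitrary prescribed set: five times any flow in the new bound is feasible. This factor holds in every network, with or without cycles. For the same adversaries and linear costs, a polynomial-time algorithm finds a feasible flow whose cost is at most five times the minimum. Against $z$ edges, the worst-case gap of the new bound is at least $z+1$. We prove no upper bound on the gap for $z\ge2$.**

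***Index Terms*—Approximation algorithm, Byzantine adversary, cut-set bound, minimum cost, network error correction.**

## I. Introduction

REDUNDANT flow protects a message against edges that have been seized by an adversary. Since flow is expensive, a designer needs to know which allocations are sufficient. In [1], Xiao *et al.* formulated this question as a minimization over a feasible region and derived a cut-set outer bound on that region. They showed that the bound is not always tight, and left the general allocation problem open.

For equal edge-flows and any $z$ attacked edges, the capacity is determined by a minimum cut [2]. Unequal edge-flows were studied in [3], which obtained cut-set bounds for acyclic networks and attained them in several families. In [4], polytope codes were shown to attain a cut-set bound for one adversarial node in a class of planar networks, and an example was given where that bound is loose. In [5] and [6], the bounds were refined by counting the flows on the backward edges of a cut. Adversaries confined to a subset of the edges were studied further in [7] and [8]. None of these works bounds the gap between its outer bound and the feasible region in general networks.

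The problem is already hard for one attacked edge from a prescribed set. In that setting, deciding whether a rate is exactly attainable is at least as hard as multiple-unicast network coding [9]. Moreover, cuts do not even approximate the answer.

*Example 1:* Take the vertices $v_s,v_1,v_2,v_3,v_t$. There is one edge from $v_s$ to each of $v_1,v_2,v_3$, and there are three parallel edges from each of $v_1,v_2$ to $v_t$. These edges are free. Four more edges, $v_1v_2$, $v_1v_3$, $v_2v_3$ and $v_3v_t$, have unit price. Any one edge may be attacked, and the required rate is $R$. Let $\mathbf f^*_{\mathcal E}$ equal $R$ on the free edges and zero elsewhere. Section III-B shows that on each cut $\mathbf f^*_{\mathcal E}$ coincides with some feasible flow. Every cut-set bound therefore accepts this flow of cost zero, although the minimum cost is $R$.

This paper makes the following contributions:

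1) We derive an outer bound $\mathcal S_{R,\mathcal A}$ on the feasible region $\mathcal F_{R,\mathcal A}$ for every adversary $\mathcal A$. It implies [1, Theorem 2] and [3, Theorem 1], and its inequalities are not confined to cuts.
2) For one attacked edge from any prescribed set, we prove $5\mathcal S_{R,\mathcal A}\subseteq\mathcal F_{R,\mathcal A}\subseteq\mathcal S_{R,\mathcal A}$ in every directed network. This is the main result. Its key step is a code that separates all pairs of suspect edges with one shared flow.
3) For the same adversaries and linear costs, we give a polynomial-time allocation algorithm with approximation ratio five.
4) We show that, against $z$ edges, no factor below $z+1$ holds for $\mathcal S_{R,\mathcal A}$ in all networks.

Several ingredients come from earlier work. The outer bound extends the two-run arguments of [3] and [4], written on a doubled graph in the manner of [10]. Paying for a backward edge instead of attacking it is the idea of [5] and [6]. Our tests combine guess-and-forward [3] with the device of naming a position where two candidates differ [11]. Convexity was used in [4] to compare signals that are not copies of each other. We use it through Behrend's construction [12], which was applied to communication protocols in [13]. Coding coefficients that specialize to routings are familiar from algebraic network coding [14]. Lemma 1 is a multiroute flow decomposition [15], and Lemma 2 uses ball growing as in [16].

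*Paper Outline:* Section II states the model. Section III presents the outer bound, and Section IV studies its tightness. Section V gives the algorithm, and Section VI concludes. The longer proofs are in the appendices.

*Notations:* For a flow $\mathbf f_{\mathcal E}=(f_e:e\in\mathcal E)\ge\mathbf 0_{\mathcal E}$ and $\mathcal X\subseteq\mathcal E$, write $\|\mathbf f_{\mathcal X}\|_1=\sum_{e\in\mathcal X}f_e$. The family of subsets of $\mathcal X$ with at most $i$ elements is $\mathcal P(\mathcal X,i)$. A path has no repeated vertex and may have no edge. Logarithms are binary.

## II. Problem Formulation

We use the model of [1]. The network is a finite directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with a source $v_s$ and a sink $v_t\ne v_s$. Parallel edges and cycles are allowed. The adversary is a nonempty family $\mathcal A$ of edge sets, and $R>0$ is the rate.

A code of length $N$ has a message set $\mathcal M$ with $|\mathcal M|\ge2^{NR}$, and a finite alphabet for each edge and time. The symbol sent on $e$ at time $i$ is a function of the symbols received by $\mathrm{Tail}(e)$ before time $i$, and also of the message if $\mathrm{Tail}(e)=v_s$. The code is on the flow $\mathbf f_{\mathcal E}$ if, for each $e$, the product of its $N$ alphabet sizes is at most $2^{Nf_e}$.

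In a *run* of the code, the edges of one set $\mathcal E_a\in\mathcal A$ deliver arbitrary symbols, and the other edges deliver what was sent. The code is $\mathcal A$-error-correcting if runs with different messages always give different inputs to $v_t$. The region $\mathcal F_{R,\mathcal A}$ is the closure of the set of flows that admit such a code, and we call its members feasible. By [1, Proposition 1], it is convex, it is closed under increasing any edge-flow, and $\mathcal F_{\lambda R,\mathcal A}=\lambda\mathcal F_{R,\mathcal A}$ for $\lambda>0$. Given prices $\psi_e\ge0$, the allocation problem is

$$\text{minimize}\quad \mathrm{Cost}(\mathbf f_{\mathcal E})=\sum_{e\in\mathcal E}\psi_ef_e\qquad\text{s.t.}\quad \mathbf f_{\mathcal E}\in\mathcal F_{R,\mathcal A}.\tag{1}$$

A cut is given by a vertex set that contains $v_s$ but not $v_t$. Let $\mathcal E^F$ and $\mathcal E^B$ be the edges leaving and entering this set. The cut-set bound [1, Theorem 2] states that every feasible flow satisfies

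$$\left\|\mathbf f_{\mathcal E^F\setminus(\mathcal E_a^{(0)}\cup\mathcal E_a^{(1)})}\right\|_1\ge R\tag{2}$$

for every cut and all $\mathcal E_a^{(0)},\mathcal E_a^{(1)}\in\mathcal A$ such that (i) the two sets are equal, (ii) both contain $\mathcal E^B$, or (iii) their union contains $\mathcal E^F$. Let $\mathcal B_{R,\mathcal A}$ be the region defined by these inequalities.

## III. Barrier Bound on $\mathcal F_{R,\mathcal A}$

### A. Outer Bound on the Feasible Region

We describe two simultaneous runs, numbered $c\in\{0,1\}$. Each vertex $v$ has a copy $v^c$ in *layer* $c$, and there are two additional *roots* $r^0$ and $r^1$.

*Definition 1 (Coupling):* A coupling consists of a set $\mathcal E_m$ of *muted* edges and, for each $e\notin\mathcal E_m$ and each $c$, an *origin*

$$o(e,c)\in\{\mathrm{Tail}(e)^0,\ \mathrm{Tail}(e)^1,\ r^0,\ r^1\}.$$

The default origin is $\mathrm{Tail}(e)^c$. For each $c$, the set $\mathcal E_m\cup\{e:o(e,c)\ne\mathrm{Tail}(e)^c\}$ must be contained in a member of $\mathcal A$. The graph $\hat{\mathcal G}$ of the coupling has the arcs $r^c\to v_s^c$ and, for each $e\notin\mathcal E_m$ and each $c$, an arc $(e,c)$ from $o(e,c)$ to $\mathrm{Head}(e)^c$.

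*Definition 2 (Barrier):* Fix a coupling and a set $\mathcal Z$ of arcs of the form $(e,c)$. An edge is *matched* if it is muted, if its two origins are equal, or if both of its arcs are in $\mathcal Z$. The set $\mathcal Z$ is a barrier if

- (B1) no arc of $\mathcal Z$ has a tail that is reachable from both roots in $\hat{\mathcal G}-\mathcal Z$; and
- (B2) every path from $v_s$ to $v_t$ in $\mathcal G$ contains a matched edge.

The *support* $\mathcal E(\mathcal Z)$ is the set of edges with at least one arc in $\mathcal Z$.

*Theorem 1 (Barrier Outer Bound):* For any $\mathcal G$, $\mathcal A$ and $R>0$, define

$$\mathcal S_{R,\mathcal A}=\left\{\mathbf f_{\mathcal E}\ge\mathbf 0_{\mathcal E}:\ \|\mathbf f_{\mathcal E(\mathcal Z)}\|_1\ge R\text{ for every barrier }\mathcal Z\text{ of every coupling}\right\}.$$

Then $\mathcal F_{R,\mathcal A}\subseteq\mathcal S_{R,\mathcal A}$.

Appendix A contains the proof.

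*Interpretation of the Barrier Bound:* The layers are runs with two different messages. An attacked edge either copies the other run or replays a recording. If the support carries less than $R$, two messages look alike on it. Condition (B1) keeps mixtures of these messages away from the barrier, so they still look alike there during the attack. Condition (B2) then hides their difference from the sink.

### B. Relationship With Cut-Set Bounds

*Proposition 1 (Barriers on One Cut):* Fix a cut, a set $\mathcal E_m\subseteq\mathcal E$, and sets $\mathcal D_c\subseteq\mathcal E^F\setminus\mathcal E_m$ and $\mathcal W_c\subseteq\mathcal E^B\setminus\mathcal E_m$ for $c=0,1$. Let $\mathcal E_r=\mathcal E^F\setminus(\mathcal E_m\cup\mathcal D_0\cup\mathcal D_1)$. Suppose that, for each $c$,

1) $\mathcal E_m\cup\mathcal D_c\cup\mathcal W_c$ is contained in a member of $\mathcal A$; and
2) every path from the head of an edge of $\mathcal D_c$ to the tail of an edge of $\mathcal E_r$ meets $\mathcal E_m\cup\mathcal W_c$.

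Then $\mathcal E_r$ is the support of a barrier.

*Proof:* By shrinking $\mathcal D_1$, we may assume $\mathcal D_0\cap\mathcal D_1=\varnothing$. Mute $\mathcal E_m$. Set $o(e,c)=\mathrm{Tail}(e)^{1-c}$ on $\mathcal D_c$ and $o(e,c)=r^c$ on $\mathcal W_c$, and use default origins otherwise. Let $\mathcal Z$ consist of both arcs of each edge of $\mathcal E_r$.

All forward edges are matched, which gives (B2). A path from $r^{1-c}$ to layer $c$ enters that layer for the last time over an edge of $\mathcal D_c$, and afterward avoids $\mathcal E_m\cup\mathcal W_c$. By 2), it cannot end at the tail of an arc of $\mathcal Z$. This gives (B1). □

Case (i) of (2) follows by muting $\mathcal E_a^{(0)}$. For cases (ii) and (iii), take $\mathcal D_c=\mathcal E_a^{(c)}\cap\mathcal E^F$, and mute $\mathcal E^B$ and nothing, respectively. All unspecified sets are empty. Hence

$$\mathcal S_{R,\mathcal A}\subseteq\mathcal B_{R,\mathcal A}.\tag{3}$$

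The bound of [3, Theorem 1] is also a case of Proposition 1. Its erased set $F$ is $\mathcal E_m$, its forward sets $Z_1,Z_2$ are the $\mathcal D_c$, and its feedback sets $W_1,W_2$ are the $\mathcal W_c$.

*Example 1 (Continued):* Set $o(v_sv_1,0)=v_s^1$ and $o(v_sv_2,1)=v_s^0$, and let $\mathcal Z$ consist of both arcs of the four priced edges. In $\hat{\mathcal G}-\mathcal Z$, each copy of $v_1,v_2,v_3$ is reachable from only one root. Every source-sink path uses $v_sv_1$, $v_sv_2$ or $v_3v_t$. Thus $\mathcal Z$ is a barrier, and every feasible flow costs at least $R$.

Now raise one of the edges $v_1v_2$, $v_1v_3$, $v_2v_3$ to flow $R$ in $\mathbf f^*_{\mathcal E}$. The source sends the message to $v_1,v_2,v_3$. By repetition, the sink reliably learns the copies held by $v_1$ and $v_2$. If they agree, they are correct. Otherwise $v_sv_1$ or $v_sv_2$ is attacked, and all other edges are honest.

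- If $v_1v_3$ or $v_2v_3$ was raised, $v_3$ receives one of the two copies and tells the sink whether it is correct.
- If $v_1v_2$ was raised, $v_2$ learns both copies and sends $v_3$ the position of a bit where they differ. Then $v_3$ sends the true bit to the sink.

The edges of zero flow carry $O(\log N)$ bits, so each of the three raised flows is feasible and costs $R$. Every cut leaves two of $v_1,v_2,v_3$ on the same side. On $\mathcal E^F\cup\mathcal E^B$, the flow $\mathbf f^*_{\mathcal E}$ therefore agrees with one of the raised flows, as claimed. It also satisfies the vertex constraints $f_e\le\|\mathbf f_{\mathrm{In}(\mathrm{Tail}(e))}\|_1$, $\mathrm{Tail}(e)\neq v_s$, that are added in [1, Section VI].

## IV. Tightness of the Barrier Bound

### A. One Byzantine Edge

*Theorem 2 (Factor Five):* Let $\mathcal G$ be any directed network, let $\mathcal U\subseteq\mathcal E$, and let $\mathcal A=\mathcal P(\mathcal U,1)$. For every $R>0$,

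$$5\,\mathcal S_{R,\mathcal A}\subseteq\mathcal F_{R,\mathcal A}\subseteq\mathcal S_{R,\mathcal A}.$$

Equivalently, the capacity of a flow against such an adversary lies between $\beta/5$ and $\beta$, where $\beta$ is the least total flow on the support of a barrier.

The proof needs some definitions and three lemmas. In all of them, $\mathcal A=\mathcal P(\mathcal U,1)$.

A *backbone* is a pair $(p_0,p_1)$ of source-sink paths that share no edge of $\mathcal U$. Let $b_e\in\{0,1,2\}$ count the backbone paths through $e$, and let $\mathcal H=\{e:b_e=0\}$. A *tap* is a pair $(j,v)$ with $v$ on $p_j$. It will hold the copy of the message that $v$ has on $p_j$. A *leg* is a path in $\mathcal H$ together with a tap at its first vertex.

A *critical pair* is a pair $\pi=(e_0,e_1)$ with $e_j\in\mathcal U$ on $p_j$. Let $\Pi$ be the set of critical pairs. Each $\pi$ determines the following objects.

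- $\mathcal X_j$ is the set of taps after $e_j$ on $p_j$, and $\mathcal L$ is the set of all other taps.
- In layer $c$, the taps of $\mathcal L$ have *label* $c$, and the taps of $\mathcal X_j$ have label $1-j$.
- $\hat{\mathcal G}_\pi$ is the graph of the coupling with $o(e_j,j)=\mathrm{Tail}(e_j)^{1-j}$ for $j=0,1$, default origins otherwise, and no muted edge.
- $\mathcal T_\pi$ is the set of vertices that reach $v_t$ without using $e_0$ or $e_1$. It contains the heads of both edges.

Both arcs of $e_j$ start in layer $1-j$. Consequently, every arc over an edge of $p_j$ joins two taps of $p_j$ with the same label.

*Definition 3 (Test):* A triple $(c,w,u)$ is *admissible* for $\pi$ if $u\in\mathcal T_\pi$ and $\hat{\mathcal G}_\pi$ has a path from $w^c$ to $u^0$ or $u^1$. A test for $\pi$ is an admissible triple together with three legs:

- two legs that end at the *detector* $w$ and start at taps with labels 0 and 1 in layer $c$;
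- one leg that starts in $\mathcal L$ and ends at the *verifier* $u$.

A flow $\mathbf g_{\mathcal E}$ *carries* $\pi$ if the tests for $\pi$ can be given nonnegative weights of total $R$ so that the weighted number of legs through each $h\in\mathcal H$ is at most $g_h$.

The detector will find a position where two candidate messages differ, and the verifier will reveal the truth at that position. The path between them carries only the position, so it is not charged.

*Lemma 1:* If $\mathbf f_{\mathcal E}\in\mathcal S_{R,\mathcal A}$, there are backbones with vectors $\mathbf b^{(i)}_{\mathcal E}$, and weights $\lambda_i\ge0$ of sum one, such that $R\sum_i\lambda_i\mathbf b^{(i)}_{\mathcal E}\le2\mathbf f_{\mathcal E}$.

*Proof:* Give edge $e$ the capacity $2f_e/R$, truncated at 1 if $e\in\mathcal U$ and at 2 otherwise. A cut has capacity at least 2 if its forward edges include a truncated edge outside $\mathcal U$, or two truncated edges of $\mathcal U$. In any other cut, the untruncated forward edges have capacity at least 2, by (3) and case (i) of (2).

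Hence a classical flow of value 2 fits in these capacities. By integrality of the flow polytope, it is a convex combination of integral flows of value 2 that are at most 1 on $\mathcal U$. Each of them contains a backbone. □

*Lemma 2:* If $\mathbf f_{\mathcal E}\in\mathcal S_{R,\mathcal A}$, then $3\mathbf f_{\mathcal E}$ carries every critical pair of every backbone.

*Lemma 3:* Fix a backbone. If $\mathbf g_{\mathcal E}$ carries each of its critical pairs, then $R\mathbf b_{\mathcal E}+\mathbf g_{\mathcal E}\in\mathcal F_{R,\mathcal A}$.

Lemmas 2 and 3 are proved in Appendices B and C. In Lemma 3, each critical pair may exhaust $\mathbf g_{\mathcal E}$ with its own routing, so routing them all could require $|\Pi|\,\mathbf g_{\mathcal E}$. The code avoids this loss, which makes the factor independent of the network.

*Proof of Theorem 2:* The second inclusion is Theorem 1. Let $\mathbf f_{\mathcal E}\in\mathcal S_{R,\mathcal A}$, and take the backbones of Lemma 1. By Lemmas 2 and 3, each $R\mathbf b^{(i)}_{\mathcal E}+3\mathbf f_{\mathcal E}$ is feasible. By convexity, so is

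$$\sum_i\lambda_i\left(R\mathbf b^{(i)}_{\mathcal E}+3\mathbf f_{\mathcal E}\right)\le5\mathbf f_{\mathcal E}.$$

Thus $5\mathbf f_{\mathcal E}$ is feasible. □

### B. A Lower Bound on the Factor

*Example 2:* Fix $z\ge1$, $n>2z$ and $\mathcal A=\mathcal P(\mathcal E,z)$. There are $z+1$ edges from $v_s$ to $v_1$, and a set $\mathcal E_1$ of $n$ edges from $v_1$ to $v_2$. Each of $v_2v_t$, $v_2v_3$, $v_sv_3$ and $v_3v_t$ is a bundle of $2z+1$ parallel edges. Call the last bundle $\mathcal E_2$. Let $\mathbf f_{\mathcal E}$ equal $R/(n-2z)$ on $\mathcal E_1$, zero on $\mathcal E_2$, and $R$ elsewhere.

We first show that $\mathbf f_{\mathcal E}\in\mathcal S_{R,\mathcal A}$. Suppose the support of a barrier $\mathcal Z$ has flow below $R$. It then contains no edge of flow $R$, and fewer than $n-2z$ edges of $\mathcal E_1$. Call an edge *plain* if it is unmuted and has default origins. At most $2z$ edges are not plain. So each bundle has a plain edge, and $\mathcal E_1$ has a plain edge outside the support.

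By (B2), a plain edge of $\mathcal E_2$ has both arcs in $\mathcal Z$, and every edge from $v_s$ to $v_1$ is muted or has equal origins. For each $c$, one of these $z+1$ edges is unmuted and has its default origin in layer $c$, so both of its origins are $v_s^c$. Hence both roots reach $v_1^0$, $v_2^0$ and $v_3^0$ in $\hat{\mathcal G}-\mathcal Z$. This contradicts (B1).

Next consider an error-correcting code on a flow $\mathbf g_{\mathcal E}$, and any messages $m^{(0)},\dots,m^{(z)}$. In run $i$, the message is $m^{(i)}$, and the adversary makes the $j$-th edge into $v_1$ deliver the sequence for $m^{(j)}$, for all $j\ne i$. The sequences on $\mathcal E_1$ are the same in all these runs. Together with the sequences on $\mathcal E_2$ in run $i$, they determine $m^{(i)}$. Counting message tuples gives

$$\|\mathbf g_{\mathcal E_1}\|_1+(z+1)\|\mathbf g_{\mathcal E_2}\|_1\ge(z+1)R.$$

Thus $\lambda\mathbf f_{\mathcal E}$ is feasible only if $\lambda\ge(z+1)(n-2z)/n$, which tends to $z+1$. In particular, the best constant in Theorem 2 lies between 2 and 5.

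## V. Allocation Against One Byzantine Edge

### A. Algorithm

The condition that $\mathbf g_{\mathcal E}$ carries $\pi$ has a compact linear description. Use a variable $\omega_{c,w,u}\ge0$ for each admissible triple, with total $R$. Add five classical flows in $\mathcal H$, with free supplies at the indicated taps:

- for each $c,\gamma\in\{0,1\}$, a flow from the taps with label $\gamma$ in layer $c$ that delivers $\sum_u\omega_{c,w,u}$ to each $w$;
- a flow from $\mathcal L$ that delivers $\sum_{c,w}\omega_{c,w,u}$ to each $u$.

Require their sum to be at most $\mathbf g_{\mathcal E}$. Weighted tests clearly give such flows. Conversely, decomposing the flows into paths and splitting the paths among the triples gives weighted tests.

**Algorithm 1** Allocate a flow against $\mathcal A=\mathcal P(\mathcal U,1)$

Input: $\mathcal G$, $\mathcal U$, $\boldsymbol\psi_{\mathcal E}$, $R$.

1. Find a backbone that minimizes $\mathrm{Cost}(\mathbf b_{\mathcal E})$.
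2. Minimize $\mathrm{Cost}(\mathbf g_{\mathcal E})$ over the flows that carry every critical pair of this backbone.
3. If either step has no solution, report that (1) is infeasible. Otherwise, output $R\mathbf b_{\mathcal E}+\mathbf g_{\mathcal E}$.

### B. Complexity

Step 1 is an integral minimum cost flow problem of value 2. There are at most $|\mathcal V|^2$ critical pairs, and admissibility is decided by graph search. Step 2 is therefore a linear program with $O(|\mathcal V|^2(|\mathcal V|^2+|\mathcal E|))$ variables and constraints. For rational inputs, the running time is polynomial. This bound concerns finding the flow; we make no claim on the complexity of the code.

### C. Approximation Ratio

*Theorem 3 (Allocation):* Let $\mathcal A=\mathcal P(\mathcal U,1)$. Algorithm 1 outputs a flow if and only if (1) is feasible. The output is feasible, and its cost is at most five times the minimum.

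*Proof:* Any output is feasible by Lemma 3. Conversely, let $\mathbf f_{\mathcal E}$ be feasible, so that $\mathbf f_{\mathcal E}\in\mathcal S_{R,\mathcal A}$. By Lemma 1, Step 1 finds a backbone with $R\,\mathrm{Cost}(\mathbf b_{\mathcal E})\le2\,\mathrm{Cost}(\mathbf f_{\mathcal E})$. By Lemma 2, $3\mathbf f_{\mathcal E}$ satisfies the constraints of Step 2. The output thus costs at most $5\,\mathrm{Cost}(\mathbf f_{\mathcal E})$. □

Allocation on disjoint paths [1, Section VII] has no finite ratio. In the network of Example 1, give $v_3v_t$ price one and all other edges price zero. The minimum cost is then zero, whereas three disjoint paths cost $R$.

## VI. Conclusion

We replaced cuts by barriers and obtained an outer bound that is tight within a factor of five against one Byzantine edge in every directed network. The same factor is attained by a polynomial-time allocation algorithm. The best constant for this bound lies between two and five. Our code relies on the fact that both edges of a critical pair lie on the backbone, so that no leg is attacked. This fails for $z\ge2$, and whether a factor depending only on $z$ exists remains open.

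## Appendix A
## Proof of Theorem 1

Since $\mathcal S_{R,\mathcal A}$ is closed, it suffices to consider a flow that admits a code. Suppose that $\|\mathbf f_{\mathcal E(\mathcal Z)}\|_1<R$ for a barrier $\mathcal Z$.

Fix a sequence for each muted edge. In the *reference run* of a message, the muted edges deliver these sequences and all other edges are honest. By counting, there are distinct messages $m^{(0)},m^{(1)}$ whose reference runs agree on $\mathcal E(\mathcal Z)$. Call these runs references 0 and 1.

Define two further runs jointly, by induction on time. Run $c$ has message $m^{(c)}$, and its muted edges deliver the fixed sequences. Any other edge $e$ delivers in run $c$

- the symbol sent on $e$ in run $c'$, if $o(e,c)=\mathrm{Tail}(e)^{c'}$;
- the symbol of $e$ in reference $\gamma$, if $o(e,c)=r^\gamma$.

We say that the arc $(e,c)$ delivers this symbol. By Definition 1, both runs are allowed by $\mathcal A$.

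Call a vertex of $\hat{\mathcal G}$ *$\gamma$-pure* if it is not reachable from $r^{1-\gamma}$ in $\hat{\mathcal G}-\mathcal Z$. We claim that every arc $(e,c)$ with a $\gamma$-pure tail delivers the symbols of reference $\gamma$.

Assume the claim before time $i$. By (B1), each arc of $\mathcal Z$ has so far agreed with one reference, and hence with both. A $\gamma$-pure root is $r^\gamma$, for which the claim holds by construction. If $v^{c}$ is $\gamma$-pure, each arc entering it is in $\mathcal Z$ or has a $\gamma$-pure tail. So, before time $i$, $v$ has received in run $c$ what it receives in reference $\gamma$. If $v=v_s$, the arc $r^c\to v_s^c$ also forces $c=\gamma$. Thus $v$ sends the symbols of reference $\gamma$ at time $i$, which proves the claim.

It follows that every matched edge delivers the same sequence in both runs. Let $\mathcal V'$ be the set of vertices that reach $v_t$ through unmatched edges. By (B2), $v_s\notin\mathcal V'$. Every edge into a vertex of $\mathcal V'$ is matched or starts in $\mathcal V'$. By induction on time, each vertex of $\mathcal V'$ receives the same sequences in both runs. This includes $v_t$, which contradicts $m^{(0)}\ne m^{(1)}$. □

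## Appendix B
## Proof of Lemma 2

Fix a backbone and a critical pair $\pi$. Given lengths $\ell_h\ge0$ on $\mathcal H$, the length of a test is the sum of the lengths of its three legs. By linear programming duality, it suffices to prove

$$\sum_{h\in\mathcal H}f_h\ell_h\ge R/3\tag{4}$$

whenever every test has length at least one.

Let $d(v)$ be the least length of a leg ending at $v$, with $d(v)=\infty$ if there is none. Fix $\theta\in[0,1/3)$, and call a leg *short* if its length is at most $\theta$. Define

$$\mathcal E_\theta=\{h\in\mathcal H:\ d(\mathrm{Tail}(h))\le\theta<d(\mathrm{Tail}(h))+\ell_h\}.$$

Let $\mathcal N^\gamma$ be the set of copies $v^c$ such that a short leg ends at $v$ and starts at a tap with label $\gamma$ in layer $c$. Let $\mathcal Y$ be the set of vertices reachable in $\hat{\mathcal G}_\pi$ from $\mathcal N^0\cap\mathcal N^1$. Let $\mathcal Z$ consist of the arcs over $\mathcal E_\theta$ whose tails are outside $\mathcal Y$. We show that $\mathcal Z$ is a barrier.

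*(B1).* We claim that no arc of $\hat{\mathcal G}_\pi-\mathcal Z$ leaves $\{r^\gamma\}\cup\mathcal N^\gamma\cup\mathcal Y$. The only arc from $r^\gamma$ ends at $v_s^\gamma\in\mathcal N^\gamma$, and no arc leaves $\mathcal Y$.

Let $x^c\in\mathcal N^\gamma\setminus\mathcal Y$. All short legs ending at $x$ start at taps with label $\gamma$ in layer $c$. This includes a shortest leg, and the legs without edges at the taps of $x$. An arc from $x^c$ over a backbone edge preserves the label, so it ends in $\mathcal N^\gamma$. If an arc from $x^c$ over $h\in\mathcal H$ is not in $\mathcal Z$, then $d(x)+\ell_h\le\theta$. Extending a shortest leg by $h$, and removing any cycle, shows that this arc also ends in $\mathcal N^\gamma$.

The claim follows. A vertex reachable from both roots therefore lies in $(\mathcal N^0\cap\mathcal N^1)\cup\mathcal Y=\mathcal Y$, and is not the tail of an arc of $\mathcal Z$.

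*(B2).* The edges $e_0,e_1$ are matched. Take a source-sink path that avoids both. Its vertices lie in $\mathcal T_\pi$. Let $x$ be its last vertex at which a short leg from $\mathcal L$ ends. Such a vertex exists, because $v_s$ qualifies.

Neither $x^0$ nor $x^1$ is in $\mathcal Y$, for otherwise $x$ would be the verifier of a test of length at most $3\theta<1$. Since $\mathcal L$ and $\mathcal X_j$ have different labels in layer $j$, no short leg from $\mathcal X_0\cup\mathcal X_1$ ends at $x$. Hence $x\ne v_t$, every tap at $x$ is in $\mathcal L$, and a shortest leg to $x$ starts in $\mathcal L$.

Let $h$ be the next edge of the path. If $h$ were on the backbone, its head would have a tap in $\mathcal L$, contrary to the choice of $x$. So $h\in\mathcal H$, and the choice of $x$ also gives $d(x)+\ell_h>\theta$. Thus both arcs of $h$ are in $\mathcal Z$.

We conclude that $\|\mathbf f_{\mathcal E_\theta}\|_1\ge R$ for every $\theta\in[0,1/3)$. Each $h$ belongs to $\mathcal E_\theta$ for a set of $\theta$ of measure at most $\ell_h$. Integrating over $\theta$ gives (4). □

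## Appendix C
## Proof of Lemma 3

We need the following form of Behrend's construction [12].

*Lemma 4:* For every odd prime $q$, there is a coloring $\chi$ of $\mathbb F_q$ with $2^{O(\sqrt{\log q})}$ colors such that $x$, $x+\delta$ and $x+2\delta$ never share one color when $\delta\ne0$.

*Proof:* Let $D=\lceil\sqrt{\log q}\rceil$ and $B=2^D$. Write $x\in\{0,\dots,q-1\}$ with $D$ digits $x_i$ in base $B$. Its color records whether $x<q/2$, whether $x_i<B/2$ for each $i$, and the value $\sum_ix_i^2$. There are at most $2^{D+1}DB^2$ colors.

Suppose $x,y,w$ share a color and $x+w\equiv2y\pmod q$. Since $|x+w-2y|<q$, equality holds in the integers. Similarly, $|x_i+w_i-2y_i|<B$. The lowest nonzero one of these numbers would be divisible by $B$, so all of them vanish. Then $\sum_i(x_i-w_i)^2=\sum_i(2x_i^2+2w_i^2-4y_i^2)=0$, and $x=y=w$. □

If $\Pi=\varnothing$, one backbone path cannot be attacked and Lemma 3 is immediate. Assume $\Pi\neq\varnothing$.

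*(Step 1) Scheduling.* Let $J$ bound the number of tests for any critical pair, and fix a large integer $K$. Give each $h\in\mathcal H$ a total of $\lfloor Kg_h\rfloor$ *slots* in each of $K+|\mathcal V|$ rounds.

For each $\pi$ separately, replace a test of weight $x$ by $\lfloor Kx\rfloor$ copies. This gives at least $KR-J$ copies, whose legs use $h$ at most $\lfloor Kg_h\rfloor$ times. Start every copy once in each of the rounds $1,\dots,K$, and let its legs advance one edge per round. In any round, $h$ is used at most $\lfloor Kg_h\rfloor$ times, so the legs can be given distinct slots. Keep

$$k=K\lfloor KR-J\rfloor$$

of the started tests, and number them $\kappa=1,\dots,k$. Different critical pairs use the same slots.

*(Step 2) One linear code for all schedules.* Take an odd prime $q>|\Pi|$ and distinct points $\tau_\pi\in\mathbb F_q$. For $y\in\mathbb F_q[T]$, let $[y]_{\pi,\nu}$ be the coefficient of $(T-\tau_\pi)^\nu$ in the expansion of $y$ in powers of $T-\tau_\pi$.

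A message is a tuple $m=(m_1,\dots,m_k)$ of polynomials of degree less than $q$. Each tap has $k$ *ports*, and port $\kappa$ holds component $\kappa$ of the tap's copy of the message. We regard a leg of test $\kappa$ as port $\kappa$ of its tap, followed by its slots.

In a slot $\eta$ of an edge $h$, the vertex $\mathrm{Tail}(h)$ sends

$$y_\eta=\sum_\alpha a_{\alpha\eta}(T)\,y_\alpha.$$

The sum is over the ports at this vertex and the slots that it received in earlier rounds. By interpolation, choose $a_{\alpha\eta}$ of degree less than $|\Pi|$ such that, for every $\pi$,

$$a_{\alpha\eta}(\tau_\pi)=\begin{cases}1,&\alpha\text{ immediately precedes }\eta\text{ on a leg scheduled for }\pi,\\0,&\text{otherwise.}\end{cases}$$

The alphabet of a slot in round $i$ is the set of polynomials of degree less than $q+i|\Pi|$.

When no edge of $\mathcal H$ is attacked, each $y_\eta$ is a fixed combination $\sum_\alpha F_{\alpha\eta}(T)y_\alpha$ of the ports. Let $\eta$ lie on a leg scheduled for $\pi$. Each slot of that leg has exactly one predecessor in the schedule of $\pi$. Induction along the leg gives

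$$F_{\alpha\eta}(\tau_\pi)=\begin{cases}1,&\alpha\text{ is the port of the leg},\\0,&\text{otherwise.}\end{cases}\tag{5}$$

The *output* of a leg is the content of its last slot, or of its port if it has no edge. For test $\kappa$ of $\pi$, let $\sigma_{\pi,\kappa}$ be the sum of the outputs of the two detector legs. Let $\rho_{\pi,\kappa}$ be the output of the verifier leg. Write $\sigma_{\pi,\kappa}(m)$ for the value when all taps hold $m$ and $\mathcal H$ is honest.

*(Step 3) Message set.* Classify the $q^{kq}$ tuples $m$ by the colors

$$\chi\big([\sigma_{\pi,\kappa}(m)]_{\pi,\nu}\big),\qquad\pi\in\Pi,\quad1\le\kappa\le k,\quad0\le\nu<q.$$

Let $\mathcal M$ be a largest class, and call its colors the *expected* colors. By Lemma 4, as $q\to\infty$,

$$\log|\mathcal M|\ge kq\left(\log q-|\Pi|\,O(\sqrt{\log q})\right)=(1-o(1))\,kq\log q.\tag{6}$$

*(Step 4) Transmission.* The code has three phases.

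1) The message is forwarded along $p_0$ and $p_1$ as an element of $\mathcal M$. Each tap keeps its copy.
2) The linear code of Step 2 is run on $\mathcal H$.
3) Each scheduled test $(\pi,\kappa)$, with triple $(c,w,u)$, is evaluated as follows.

The detector computes an *alarm*: the least $\nu<q$ for which $[\sigma_{\pi,\kappa}]_{\pi,\nu}$ does not have the expected color, or zero if there is none. Fix a path in $\hat{\mathcal G}_\pi$ from $w^c$ to a copy of $u$. The alarm is forwarded along the corresponding walk in $\mathcal G$.

At every stop of this walk that lies in $\mathcal T_\pi$, including its ends, the vertex reports the alarm that it holds at that stop. At the last stop, the verifier also reports $[\rho_{\pi,\kappa}]_{\pi,\nu'}$, where $\nu'$ is its alarm. All these reports go to $v_t$ on fixed paths that avoid both edges of $\pi$.

*(Step 5) Correctness.* Suppose two runs with different messages give the same input to $v_t$. Each backbone path must be attacked in one of them. Since the paths share no edge of $\mathcal U$, we can number the runs so that run $j$ has message $m^{(j)}$ and attacks an edge $e_j$ of $p_j$. Let $\pi=(e_0,e_1)$. In both runs, $\mathcal H$ and the report paths of $\pi$ are honest. In particular, all reports for $\pi$ are equal in the two runs.

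In run $j$, the taps of $\mathcal L$ and $\mathcal X_{1-j}$ hold $m^{(j)}$. The taps of $\mathcal X_j$ hold what the sink receives on $p_j$. This equals what it receives there in run $1-j$, namely $m^{(1-j)}$. Thus a tap with label $\gamma$ in layer $j$ holds $m^{(\gamma)}$ in run $j$.

Let $\nu<q$ be the least order such that

$$\delta=\big[m^{(1)}_\kappa-m^{(0)}_\kappa\big]_{\pi,\nu}\ne0$$

for some $\kappa$. Fix such a $\kappa$, and let $(c,w,u)$ be the triple of test $\kappa$ of $\pi$. Every component of $m^{(1)}-m^{(0)}$ is divisible by $(T-\tau_\pi)^\nu$.

Start with $m^{(0)}$ at all taps, and change any set of taps to $m^{(1)}$. By (5), the output of a leg of test $\kappa$ changes by

$$\gamma\,\delta\,(T-\tau_\pi)^\nu\pmod{(T-\tau_\pi)^{\nu+1}},\tag{7}$$

where $\gamma=1$ if the tap of that leg was changed, and $\gamma=0$ otherwise.

Let $x=[\sigma_{\pi,\kappa}(m^{(0)})]_{\pi,\nu}$. Changing all taps gives $[\sigma_{\pi,\kappa}(m^{(1)})]_{\pi,\nu}=x+2\delta$. Both messages are in $\mathcal M$, so $x$ and $x+2\delta$ have the expected color. In run $c$, exactly one of the two detector legs starts at a tap that holds $m^{(1)}$. By (7), the detector sees the coefficients of $\sigma_{\pi,\kappa}(m^{(0)})$ below order $\nu$, and it sees $x+\delta$ at order $\nu$. By Lemma 4, its alarm in run $c$ is exactly $\nu$.

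Now follow the fixed path in $\hat{\mathcal G}_\pi$. We claim that at each of its vertices $v^j$, the corresponding stop holds the alarm $\nu$ in run $j$. This holds at $w^c$. An arc that starts in layer $j$ lies over an edge other than $e_j$, so the next stop holds $\nu$ in run $j$. If the arc changes the layer, that stop is the head of $e_0$ or $e_1$. It lies in $\mathcal T_\pi$, so equality of the reports shows that it holds $\nu$ in both runs. This proves the claim.

Since $u\in\mathcal T_\pi$, the verifier likewise holds $\nu$ in both runs. Its leg starts in $\mathcal L$, whose taps hold $m^{(j)}$ in run $j$. By (7), its two reports of $[\rho_{\pi,\kappa}]_{\pi,\nu}$ differ by $\delta\ne0$. This is a contradiction, so the code is $\mathcal A$-error-correcting.

*(Step 6) Flow.* Let $N=\lfloor(\log|\mathcal M|)/R\rfloor$, and let $q\to\infty$ with $K$ fixed. The number of transmission rounds does not depend on $q$, so it is eventually at most $N$.

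Phase 1 uses $(Rb_e+o(1))N$ bits on edge $e$. Phase 3 uses $O(\log q)=o(N)$ bits on each edge. By (6), Phase 2 uses at most

$$Kg_h\,(K+|\mathcal V|)\big(q+(K+|\mathcal V|)|\Pi|\big)\log q\le\left(\frac{RK(K+|\mathcal V|)}{k}\,g_h+o(1)\right)N$$

bits on $h\in\mathcal H$. Since $\mathcal F_{R,\mathcal A}$ is closed, it contains

$$R\mathbf b_{\mathcal E}+\frac{RK(K+|\mathcal V|)}{k}\,\mathbf g_{\mathcal E}.$$

The fraction tends to one as $K\to\infty$. Hence $R\mathbf b_{\mathcal E}+\mathbf g_{\mathcal E}\in\mathcal F_{R,\mathcal A}$. □

## References

[1] Z. Xiao, Y. Li, M. Zhao, X. Xu, and J. Wang, "Allocation of network error correction flow to combat Byzantine attacks," *IEEE Trans. Commun.*, vol. 63, no. 7, 2015.

[2] R. W. Yeung and N. Cai, "Network error correction," Parts I and II, *Commun. Inf. Syst.*, vol. 6, no. 1, 2006.

[3] S. Kim, T. Ho, M. Effros, and A. S. Avestimehr, "Network error correction with unequal link capacities," *IEEE Trans. Inf. Theory*, vol. 57, no. 2, pp. 1144–1164, 2011, arXiv:1011.3870.

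[4] O. Kosut, L. Tong, and D. Tse, "Polytope codes against adversaries in networks," *IEEE Trans. Inf. Theory*, vol. 60, no. 6, pp. 3308–3344, 2014.

[5] T. Ho, S. Kim, Y. Yang, M. Effros, and S. Avestimehr, "On network error correction with limited feedback capacity," in *Proc. Inf. Theory Appl. Workshop*, 2011.

[6] Y. Yang, T. Ho, and W. Huang, "Network error correction with limited feedback capacity," arXiv:1312.3823, 2013.

[7] A. Beemer, A. B. Kılıç, and A. Ravagnani, "Network decoding," arXiv:2205.14655, 2022.

[8] C. Hojny, A. B. Kılıç, S. Kurz, and A. Ravagnani, "Capacity of non-separable networks with restricted adversaries," arXiv:2603.08246, 2026.

[9] W. Huang, M. Langberg, and J. Kliewer, "Connecting multiple-unicast and network error correction: Reduction and unachievability," in *Proc. IEEE Int. Symp. Inf. Theory*, 2015, arXiv:1504.04930.

[10] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distrib. Comput.*, vol. 1, no. 1, 1986.

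[11] A. Orlitsky, "Worst-case interactive communication I: Two messages are almost optimal," *IEEE Trans. Inf. Theory*, vol. 36, no. 5, 1990.

[12] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Nat. Acad. Sci. USA*, vol. 32, no. 12, 1946.

[13] A. K. Chandra, M. L. Furst, and R. J. Lipton, "Multi-party protocols," in *Proc. ACM Symp. Theory Comput.*, 1983.

[14] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, vol. 11, no. 5, 2003.

[15] W. Kishimoto, "A method for obtaining the maximum multiroute flows in a network," *Networks*, vol. 27, no. 4, 1996.

[16] C. Chekuri and V. Madan, "Simple and fast rounding algorithms for directed and node-weighted multiway cuts," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2016.
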